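# A short proof of the convergence rate of alternating projections in semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of a theorem of Drusvyatskiy, Li and Wolkowicz. Alternating projections between an affine subspace and the positive semidefinite cone converge precisely when the distance between the two sets is attained. In that case, let $d$ be the singularity degree after the subspace is translated by the displacement vector. The rate is $\mathcal O\big(k^{-1/(2^{d+1}-2)}\big)$ if $d\ge1$, and linear if $d=0$. Sturm's error bound is not assumed: we prove it by a brief induction that never leaves the cone. The same estimates give linear convergence for almost all systems of at most $n(n+1)/2$ linear equations on $n\times n$ symmetric matrices, with any fixed right-hand side.

**Key words:** alternating projections, semidefinite feasibility, singularity degree, facial reduction, error bounds

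**AMS Subject Classification:** 90C22, 65K10, 90C25

## 1 Introduction

Consider the semidefinite feasibility problem
$$X\in\mathcal V\cap\mathcal S^n_+,$$
where $\mathcal V$ is an affine subspace of symmetric matrices. Drusvyatskiy, Li and Wolkowicz [8, Theorem 2.4] bounded the convergence rate of alternating projections on this problem in terms of one integer, the *singularity degree*. Their theorem also covers infeasible problems. Its proof combines three earlier results: the convergence theory of Bauschke and Borwein [1], the rate analysis of Borwein, Li and Yao [3], and the Hölder error bound of Sturm [15].

Most of the difficulty lies in the error bound. Sturm's argument has been recast by Lourenço [11] through amenable cones and facial residual functions, and developed further in [10, 12]. These works seek more than is needed here, namely general cones or explicit constants. They estimate how an *approximately* semidefinite matrix relates to each face in a chain, compose the estimates, and join the result to a separate Lipschitz bound for the last face.

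This note proves the full theorem of [8] from the definitions. Two observations shorten the argument.

- *Only one error needs to be tracked.* Every other iterate is exactly semidefinite, and a compression $Y\mapsto PYP$ puts it exactly in the next face. The result is a smaller instance of the same problem, whose only error is the residual of the linear equations. Induction then does the work of facial residual functions, amenability, Hoffman's lemma and theorems on linear regularity.
- *Infeasibility needs no separate theory.* Since $\mathcal V$ is affine, Pythagoras' theorem gives a single inequality, (2.3) below. It yields divergence when the distance is unattained, convergence when it is attained, and the decrease needed for the rate.

The individual ideas have precedents. Losing one square root per facial reduction step is Sturm's insight. The closest argument to our induction is that of Ding and Udell [6, Theorem 1 and Lemma 3], who project once onto a face under strict complementarity and then invoke linear regularity. The compression estimate (2.8) is a variant of theirs, and an analogue of Winter's gentle measurement lemma [16]. Averaging with a Slater point is Robinson's device [14]. Inequality (2.3) is an instance of the standard projected gradient estimate [2], the Fejér arguments are as in [1], and the final scalar recursion is of the type used in [3]. Our contribution is the short route through these ideas.

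Section 2 contains the entire proof. Section 3 is a supplement that recovers the generic rate $\mathcal O(1/\sqrt k)$ of [8], for each fixed right-hand side, and improves it to a linear rate.

## 2 Convergence rate of alternating projections

Let $\mathbf E$ be a Euclidean space. We write $\operatorname{dist}(X,M)$ for the distance from $X$ to a nonempty closed convex set $M$, and $\operatorname{proj}_M(X)$ for the nearest point. Projections are nonexpansive, and the obtuse angle at the nearest point gives
$$\|X-\operatorname{proj}_M(X)\|^2+\|\operatorname{proj}_M(X)-Z\|^2\le\|X-Z\|^2\qquad\text{for all }Z\in M. \tag{2.1}$$

Fix a nonempty affine subspace $\mathcal V$ and a closed convex cone $\mathcal K$ with nonempty interior. Starting from any $X_0\in\mathcal V$, *alternating projections* generate
$$Y_k=\operatorname{proj}_{\mathcal K}(X_k),\qquad X_{k+1}=\operatorname{proj}_{\mathcal V}(Y_k).$$
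The *displacement vector* $D$ is the projection of the origin onto $\operatorname{cl}(\mathcal V-\mathcal K)$. It is *attained* if it lies in $\mathcal V-\mathcal K$, or equivalently if
$$\mathcal C:=(\mathcal V-D)\cap\mathcal K$$
is nonempty. We measure progress by the gap and its excess over $\|D\|$:
$$g_k:=\|X_k-Y_k\|,\qquad \varepsilon_k:=\sqrt{g_k^2-\|D\|^2}.$$

**Proposition 2.1 (Convergence and descent).** *If $\mathcal C$ is empty, then $\|X_k\|$ and $\|Y_k\|$ tend to infinity. Otherwise $Y_k\to\bar Y$ and $X_k\to\bar Y+D$ for some $\bar Y\in\mathcal C$, and the errors $e_k:=\|Y_k-\bar Y\|$ satisfy*
$$e_{k+1}^2+\varepsilon_{k+1}^2\le e_k^2,\qquad e_k\le2\operatorname{dist}(Y_k,\mathcal C),\qquad \operatorname{dist}(Y_k,\mathcal V-D)\le\varepsilon_k. \tag{2.2}$$

*Proof.* For every $Z\in\mathcal K$ we have
$$g_{k+1}^2+\|Y_{k+1}-Z\|^2\;\le\;\|X_{k+1}-Z\|^2\;\le\;\|Y_k-Z\|^2+\operatorname{dist}^2(Z,\mathcal V). \tag{2.3}$$
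The first inequality is (2.1). The second holds because, by Pythagoras, the middle term equals $\|\operatorname{proj}_{\mathcal V}(Y_k)-\operatorname{proj}_{\mathcal V}(Z)\|^2+\operatorname{dist}^2(Z,\mathcal V)$.

Since $g_{k+1}\le\|X_{k+1}-Y_k\|\le g_k$, summing (2.3) gives $g_k^2\le\operatorname{dist}^2(Z,\mathcal V)+\|Y_0-Z\|^2/k$. The infimum of $\operatorname{dist}(Z,\mathcal V)$ over $Z\in\mathcal K$ is $\|D\|$, so $\varepsilon_k\to0$. Applying (2.1) to the origin and the set $\operatorname{cl}(\mathcal V-\mathcal K)$ gives
$$\|(X_k-D)-Y_k\|\le\varepsilon_k. \tag{2.4}$$
This proves the last inequality in (2.2), and shows that all cluster points of $(Y_k)$ lie in $\mathcal C$. If $\mathcal C$ is empty, then $\|Y_k\|\to\infty$, and hence $\|X_k\|\to\infty$.

Otherwise, for every $Z\in\mathcal C$ we have $\operatorname{dist}(Z,\mathcal V)=\|D\|$, so (2.3) gives
$$\|Y_{k+1}-Z\|^2+\varepsilon_{k+1}^2\le\|Y_k-Z\|^2. \tag{2.5}$$
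Thus $(Y_k)$ is bounded and has a cluster point $\bar Y\in\mathcal C$. Taking $Z=\bar Y$ gives the first inequality in (2.2). In particular $e_k$ is nonincreasing, so $Y_k\to\bar Y$, and $X_k\to\bar Y+D$ by (2.4). Finally, (2.5) implies $\|\bar Y-Z\|\le\|Y_k-Z\|$, whence $e_k\le2\|Y_k-Z\|$ for all $Z\in\mathcal C$. □

We now recall *facial reduction* [4]. Consider a feasible system
$$\mathcal A(X)=b,\qquad X\in\mathcal K, \tag{2.6}$$
where $\mathcal A\colon\mathbf E\to\mathbf R^m$ is linear and not necessarily surjective. *Slater's condition* asks for a solution in the interior of $\mathcal K$. If it fails, separation provides a *certificate*
$$0\ne W=\mathcal A^*y\in\mathcal K^*\quad\text{with}\quad\langle y,b\rangle=0, \tag{2.7}$$
where $\mathcal K^*=\{W:\langle W,X\rangle\ge0\text{ for all }X\in\mathcal K\}$. Equivalently, $W$ is a nonzero element of $\mathcal K^*$ orthogonal to all solutions of $\mathcal A(X)=b$.

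A reduction step replaces $\mathcal K$ by the face $\mathcal K\cap W^\perp$, replaces $\mathbf E$ by the span of this face, and restricts $\mathcal A$ to the span. The solution set of (2.6) is unchanged. The *singularity degree* is the least number of steps after which Slater's condition holds. When $D$ is attained, the *singularity degree with displacement* of $(\mathcal V,\mathcal K)$ is that of the system $X\in(\mathcal V-D)\cap\mathcal K$.

For the rest of this section, $\mathbf E=\mathcal S^n$ is the space of symmetric matrices with the trace inner product and Frobenius norm, and $\mathcal K=\mathcal S^n_+$. If $P$ is the orthogonal projector onto $\ker W$, then
$$\mathcal S^n_+\cap W^\perp=\{X\succeq0:X=PXP\}.$$
This face is an isometric copy of $\mathcal S^r_+$, where $r=\operatorname{rank}P$, so the reduced system is again semidefinite. We allow $r=0$, where Slater's condition and the next lemma hold trivially.

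**Lemma 2.2 (Sturm's bound on the cone).** *Suppose that the system $\mathcal A(X)=b$, $X\succeq0$ has a nonempty solution set $\mathcal C$ and singularity degree $d$. Then for every $\rho>0$ there is a constant $c$ such that*
$$\operatorname{dist}(Y,\mathcal C)\le c\,\|\mathcal A(Y)-b\|^{1/2^d}\qquad\text{whenever }Y\succeq0\text{ and }\|Y\|\le\rho.$$

*Proof.* Set $\eta:=\|\mathcal A(Y)-b\|$, which is bounded for these $Y$. We use induction on $d$. All implied constants are independent of $Y$.

Suppose $d=0$, and fix $S\in\mathcal C$ and $\lambda>0$ with $S\succeq\lambda I$. Let $H$ be the least-norm solution of $\mathcal A(H)=b-\mathcal A(Y)$. It depends linearly on the right-hand side, so $t:=\|H\|/\lambda=\mathcal O(\eta)$. Since $H+tS\succeq0$, we have
$$\frac{Y+H+tS}{1+t}\in\mathcal C.$$
This matrix is within $\|H\|+t\|S-Y\|=\mathcal O(\eta)$ of $Y$.

Suppose $d\ge1$, and let $W=\mathcal A^*y$ be the first certificate in a shortest reduction. Let $P$ be the projector onto $\ker W$, put $Q:=I-P$, and scale $y$ so that $W\succeq Q$. The matrix $Y':=PYP$ lies in the reduced cone and has norm at most $\rho$. From $Y-Y'=QY+PYQ$ and $Y^2\preceq\rho Y$ we obtain
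$$\|Y-Y'\|^2\le4\|QY\|^2=4\langle Q,Y^2\rangle\le4\rho\,\langle W,Y\rangle. \tag{2.8}$$
Now $\langle W,Y\rangle=\langle y,\mathcal A(Y)-b\rangle=\mathcal O(\eta)$. Hence $\|Y-Y'\|$, and with it $\|\mathcal A(Y')-b\|$, is $\mathcal O(\sqrt\eta)$. The reduced system has degree $d-1$ and solution set $\mathcal C$, so induction gives
$$\operatorname{dist}(Y,\mathcal C)\le\|Y-Y'\|+\operatorname{dist}(Y',\mathcal C)=\mathcal O(\sqrt\eta)+\mathcal O\big((\sqrt\eta)^{1/2^{d-1}}\big)=\mathcal O\big(\eta^{1/2^d}\big).\qquad\square$$

The theorem of [8] now follows.

**Theorem 2.3 (Rate of alternating projections for SDP).** *Let $X_k,Y_k$ be generated by alternating projections between a nonempty affine subspace $\mathcal V\subset\mathcal S^n$ and $\mathcal S^n_+$.*

1. *If $D$ is not attained, then $\|X_k\|\to\infty$ and $\|Y_k\|\to\infty$.*
2. *If $D$ is attained, then $X_k\to\bar X$ and $Y_k\to\bar Y$, where $\bar X-\bar Y=D$.*

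*In the second case, let $d$ be the singularity degree with displacement. If $d\ge1$, then*
$$\max\{\|X_k-\bar X\|,\|Y_k-\bar Y\|\}=\mathcal O\Big(k^{-\frac1{2^{d+1}-2}}\Big).$$
*If $d=0$, and in particular under Slater's condition, both sequences converge linearly.*

*Proof.* By Proposition 2.1, only the rates remain to be proved. Continuity gives $\bar X=\operatorname{proj}_{\mathcal V}(\bar Y)$, so $\|X_{k+1}-\bar X\|\le e_k$ and it suffices to bound $e_k$. If some $e_k$ vanishes, so do all later ones. We therefore assume that all are positive.

Write $\mathcal V-D=\{X:\mathcal A(X)=b\}$. By (2.2) we have $\|\mathcal A(Y_k)-b\|=\mathcal O(\varepsilon_k)$, and Lemma 2.2 gives
$$e_k\le2\operatorname{dist}(Y_k,\mathcal C)=\mathcal O\big(\varepsilon_k^{1/2^d}\big).$$
With $q:=2^{d+1}-2$, this says that $\varepsilon_k^2\ge c\,e_k^{q+2}$ for some $c>0$. The first inequality in (2.2) then yields
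$$e_{k+1}^2\,(1+c\,e_{k+1}^q)\le e_k^2. \tag{2.9}$$
If $d=0$, then $q=0$ and (2.9) is linear convergence. If $d\ge1$, put $u_k:=e_k^q$. Raising (2.9) to the power $q/2\ge1$ gives $u_{k+1}(1+cu_{k+1})\le u_k$, and therefore
$$\frac1{u_{k+1}}-\frac1{u_k}\ge\frac{c}{1+cu_{k+1}}\ge\frac c{1+cu_0}.$$
Summing gives $u_k=\mathcal O(1/k)$, that is, $e_k=\mathcal O(k^{-1/q})$. □

## 3 Typical behavior of alternating projections for SDP

Let $\mathcal K$ again be any closed convex cone with nonempty interior. For $X\in\mathcal V$ and $Y\in\mathcal K$, the optimality conditions for minimizing $\|X-Y\|^2$ read
$$X-Y=D\iff X-Y\perp\mathcal V-\mathcal V,\quad Y-X\in\mathcal K^*,\quad\langle X-Y,Y\rangle=0. \tag{3.1}$$
Thus, if $D$ is attained and nonzero, then $-D$ is orthogonal to $\mathcal V-D$ and is a certificate for the displaced system.

Call $(\mathcal V,\mathcal K)$ *strictly complementary* if $\mathcal V-D$ meets the relative interior $\operatorname{ri}(\mathcal K\cap D^\perp)$. For $D=0$ this is Slater's condition. In all cases it implies that the singularity degree with displacement is at most one.

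Conditions of this kind are known to be generic in conic programming [13], and to give linear convergence of proximal gradient methods [7]. In our setting both facts have short direct proofs.

**Proposition 3.1 (Strict complementarity gives a linear rate).** *If $(\mathcal V,\mathcal S^n_+)$ is strictly complementary, then alternating projections converge linearly.*

*Proof.* Theorem 2.3 covers $D=0$, so suppose $D\ne0$. Since $\langle D,X_k-D\rangle=0$, expanding the square gives
$$\varepsilon_k^2=\|X_k-D-Y_k\|^2+2\langle-D,Y_k\rangle.$$
Apply (2.8) with $W$ a suitable positive multiple of $-D$. It shows that the compression $Y_k'$ of $Y_k$ to the face $\mathcal S^n_+\cap D^\perp$ satisfies $\|Y_k-Y_k'\|=\mathcal O(\varepsilon_k)$. Hence $Y_k'$ has residual $\mathcal O(\varepsilon_k)$ in the equations of $\mathcal V-D$. Slater's condition holds on this face, so Lemma 2.2 with $d=0$, applied to $Y_k'$, yields $\operatorname{dist}(Y_k,\mathcal C)=\mathcal O(\varepsilon_k)$. By (2.2), inequality (2.9) holds with $q=0$. □

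The next statement contains [8, Proposition 3.2], without the assumption that the cone is facially exposed. A translation replaces the rotation used there.

**Proposition 3.2 (Degree at most one is dense).** *Let $\mathcal K\subset\mathbf E$ be a closed convex cone with nonempty interior. Fix $1\le m\le\dim\mathbf E$ and $b\in\mathbf R^m$. For a dense set of surjective linear maps $\mathcal A\colon\mathbf E\to\mathbf R^m$, the affine space $\mathcal V=\{X:\mathcal A(X)=b\}$ satisfies at least one of the following:*

*(i) $(\mathcal V,\mathcal K)$ is strictly complementary;*

*(ii) $b=0$ and $\mathcal V\cap\mathcal K=\{0\}$.*

*In either case, the singularity degree with displacement is at most one.*

*Proof.* Surjective maps form an open dense set, so it suffices to approximate a given surjective $\mathcal A$.

Suppose first that $\ker\mathcal A$ contains a nonzero point of $\mathcal K$. As $S\in\operatorname{int}\mathcal K$ approaches that point, the map
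$$\mathcal A'(X):=\mathcal A(X)-\frac{\langle S,X\rangle}{\|S\|^2}\,\mathcal A(S)$$
approaches $\mathcal A$, and so is eventually surjective. Since $\mathcal A'(S)=0$, adding a large multiple of $S$ to any solution of $\mathcal A'(X)=b$ produces a Slater point. Thus $\mathcal A'$ satisfies (i).

Suppose next that $\ker\mathcal A\cap\mathcal K=\{0\}$. If $b=0$, then (ii) holds, so assume $b\ne0$. Compactness of the unit sphere gives
$$\|Y\|=\mathcal O(\|\mathcal A(Y)\|)\qquad\text{for }Y\in\mathcal K. \tag{3.2}$$
Hence $\operatorname{dist}(\cdot,\mathcal V)$ attains its minimum on $\mathcal K$, and $D=X-Y$ for some $X\in\mathcal V$ and $Y\in\mathcal K$. Choose $R\in\operatorname{ri}(\mathcal K\cap D^\perp)$ and $t>0$. Applying (3.1) to $X+tR$ and $Y+tR$ shows that $(\mathcal V+tR,\mathcal K)$ has the same displacement $D$. This pair is strictly complementary, because $Y+tR\in\operatorname{ri}(\mathcal K\cap D^\perp)$. For small $t$ we have
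$$\mathcal V+tR=\{Z:G_t^{-1}\mathcal A(Z)=b\},\qquad\text{where }G_t:=I+t\,\frac{\mathcal A(R)\,b^T}{\|b\|^2}.$$
Thus the maps $G_t^{-1}\mathcal A$ satisfy (i) and tend to $\mathcal A$ as $t\downarrow0$.

It remains to bound the degree under (ii). There is a point $W\in\mathcal V^\perp\cap\operatorname{ri}\mathcal K^*$, since otherwise separating these two sets would give a nonzero point of $\mathcal V\cap\mathcal K$. The face $\mathcal K\cap W^\perp$ is the subspace $\mathcal K\cap(-\mathcal K)$, in which the origin is a Slater point. So at most one step is needed. □

**Corollary 3.3 (Generic linear convergence in SDP).** *Fix $1\le m\le n(n+1)/2$ and $b\in\mathbf R^m$. There is an open, full-measure set of linear maps $\mathcal A\colon\mathcal S^n\to\mathbf R^m$, depending on $b$, for which the system $\mathcal A(X)=b$, $X\succeq0$ has singularity degree with displacement at most one, and alternating projections converge linearly from every starting point.*

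*Proof.* The surjective maps satisfying (i) or (ii) form a dense set by Proposition 3.2. This set is defined by a first-order formula over the reals, so it is semialgebraic by the Tarski–Seidenberg theorem [5]. Its complement, a semialgebraic set with empty interior, lies in the zero set of a nonzero polynomial. That zero set is closed and has measure zero.

Under (i), Proposition 3.1 gives linear convergence. Under (ii), estimate (3.2) gives $e_k=\|Y_k\|=\mathcal O(\varepsilon_k)$, so (2.9) again holds with $q=0$. □
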